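# Reconstructing the Complete History of an SI Diffusion from One Snapshot on Expanding Hyperbolic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion is often noticed long after it began, when all that can be measured is who is infected now. Sefer and Kingsford asked for its complete history when neither the start time nor the initial spreaders are known. We prove that on a large class of networks one snapshot suffices, with an error bound that does not grow as the snapshot is delayed.

We study discrete-time SI diffusion on infinite graphs of bounded degree, with known transmission probabilities bounded away from zero. If the graph is expanding and Gromov hyperbolic, a polynomial-time algorithm dates each infection of an outbreak with $k$ initial spreaders to within $O(\log 2k)$ steps, with exponential tails. This order is optimal. The algorithm also recovers each past snapshot, up to such a time shift and a small expected number of errors relative to its expected size, and it locates the initial spreaders. Hyperbolicity can be replaced by a more general divergence condition. Among hyperbolic graphs, expansion is necessary: without it, a bounded number of spreaders already forces unbounded error. Finally, on vertex-transitive graphs with uniform transmission probability, the start time can be estimated within $O(\log 2k)$ steps if and only if the graph grows exponentially.

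**Keywords:** Diffusion; SI Dynamics; Diffusion History Reconstruction; Hyperbolic Networks; First-Passage Percolation

## 1. Introduction

Diseases, rumors and malicious programs spread along the edges of networks, and the spread is rarely watched from its beginning. An investigator typically obtains a snapshot, which lists the nodes infected on the day of the survey. It does not say who was first, when the spread began, or when any node was reached.

Sefer and Kingsford (2016) posed the problem of recovering all of this. They gave likelihood-based methods with approximation bounds for their optimization steps, and found experimentally that histories can often be recovered. Behind those experiments lies a statistical question that approximation bounds do not answer. Does the snapshot determine the true history, to what accuracy, and for how long?

Later work on complete histories has concentrated on computation. Qiu et al. (2023) proved that snapshot probabilities are NP-hard to approximate and estimated posterior infection times by sampling. Göktürk (2026) scaled reconstruction to very large graphs. Ghio et al. (2023) gave numerical evidence that belief propagation is optimal in many regimes on random graphs.

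Statistical guarantees concern mostly the source, and mostly trees. Shah and Zaman (2016) find a single source with constant probability on regular and random trees. Khim and Loh (2017) give confidence sets of bounded size on regular trees. For randomly grown trees, Crane and Xu (2021) infer the history, Briend et al. (2024) estimate arrival orders, and Devroye, Lugosi and Maitra (2026) find the root after noise edges are added. Goenka, Keevash and Przybyłowski (2026) locate the source of a random walk. To our knowledge, no earlier theorem dates individual infections with bounded error from an arbitrarily late snapshot on a general class of networks with cycles.

Finding the source is not enough for this. On a tree with transmission probability $p$, a node at distance $d$ from the source has an infection time with standard deviation $\sqrt{d(1-p)}/p$. Bounded error requires reading the delays of the actual outbreak from the snapshot.

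Our method, *DHR-lead*, does so by comparing two forecasts. To date a node $v$, it chooses a distant target by a random walk from $v$. It then computes how much sooner the target would be infected starting from the whole snapshot than starting from $v$ alone. The average lead estimates the age of the infection at $v$, for two reasons. The infection must pass close to $v$ to reach most targets. And routes to different targets separate quickly, so their noise averages out.

For SI diffusion on infinite bounded-degree networks, with known transmission probabilities bounded away from zero and $k$ initial spreaders, we prove the following.

- On expanding, divergent networks, *DHR-lead* dates each infection within $O(\log 2k)$ steps and approximately recovers every past snapshot (Theorem 4.1). It is told neither $k$ nor the diffusion length.
- On the same networks it locates the initial spreaders within distance $O(\log 2k)$, with any prescribed confidence (Theorem 5.1).
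- A hyperbolic network allows bounded error for every bounded $k$ if and only if it is expanding (Theorem 6.1). Hyperbolicity is a standard model of large-scale network geometry (Narayan and Saniee, 2011).
- A vertex-transitive network with uniform transmission probability allows the diffusion length to be estimated within $O(\log 2k)$ steps if and only if it grows exponentially (Theorem 7.1).

Several tools are borrowed. Lemma 2.1 is a concentration inequality in the style of Talagrand (1995), proved by the method of Aida and Stroock (1994). Lemma 2.2 adapts an argument of Karlsson (2003); Benjamini and Tessera (2017) used a similar confinement of fastest paths. Lemma 4.2 is related to the deviation inequalities of Mathieu and Sisto (2020). The geometry in Section 6 parallels the description of expanding hyperbolic graphs by Martínez-Pérez and Rodríguez (2018). Section 7 uses the limiting procedure of Patterson (1976) to build an analogue of the branching-process martingale of Kesten and Stigum (1966). Benjamini and Zeitouni (2012) proved tightness of certain passage times on graphs with a recursive structure.

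## 2. SI Diffusion Dynamics and Network Geometry

Throughout, $G=(V,E)$ is an infinite connected undirected graph with degrees at most $D\ge2$. Each edge has transmission probabilities $p_{uv},p_{vu}\in[p,1]$, where $p>0$. At time $0$ a set $A$ of $k\ge1$ nodes is infected. In each step, every infected node $u$ infects every susceptible neighbor $v$ independently with probability $p_{uv}$.

| Symbol | Definition |
|---|---|
| $d(u,v)$, $B(v,r)$ | graph distance; ball of radius $r$, which has at most $D^{r+1}$ nodes |
| $I_t$, $\mathcal F_t$ | infected set at time $t$; the history $I_0,\dots,I_t$ |
| $\tau_v$, $a(v)$ | infection time of $v$; age $t-\tau_v$ of that infection |
| $w_{uv}$, $T(x,z)$ | transmission delay; passage time from $x$ to $z$ |
| $\Delta_r(v)$ | $\max\{T(x,y):x,y\in B(v,r)\}$ |

**Table 1.** Table of symbols

The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $D$, $p$ and the geometric constants in the hypotheses. They never depend on $A$, $t$ or a node.

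### 2.1. Passage Times

Let $w_{uv}\in\{1,2,\dots\}$ be independent geometric variables with parameters $p_{uv}$. Let $T(x,z)$ be the least total delay of a path from $x$ to $z$, and call a minimizing path *fastest*. For a set $S$, put $T(S,z)=\min_{x\in S}T(x,z)$. The diffusion is realized by $\tau_v=T(A,v)$.

We write $T'$ for passage times under fresh delays. By the Markov property, given $\mathcal F_t$, the times $\tau_z-t$ for $z\notin I_t$ are distributed as $T'(I_t,z)$.

Since $\mathbb E e^{pw_{uv}/2}\le2$, a union bound over pairs of nodes gives
$$\mathbb P(\Delta_r(v)>u)\le D^{2r+2}\,4^r e^{-pu/2}.\tag{1}$$
Fix an integer $\Lambda$ such that, for all $r\ge1$,
$$\mathbb P(\Delta_r(v)>\Lambda r)\le e^{-r},\qquad \mathbb E(\Delta_r(v)-\Lambda r)_+\le1.\tag{2}$$
Call $v$ *$r$-regular* if $\Delta_j(v)\le j^2$ for all integers $j\ge r$. By (1),
$$\mathbb P(v\text{ is not }r\text{-regular})\le Ce^{-cr^2}.\tag{3}$$

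We use Harris's inequality: conditioning on an event that is decreasing in the delays cannot raise the expectation of an increasing function. We also need the following concentration bound.

**Lemma 2.1.** Let $f$ be a measurable function of the delays, and let $\mathcal G$ be an event. Suppose each $w\in\mathcal G$ has a vector $\pi^w\ge0$, measurable in $w$, with $\|\pi^w\|_2\le\gamma$ and
$$f(w')\le f(w)+\sum_e\pi^w_e(w'_e-w_e)_+\quad\text{for all }w'.$$
Then $\mathbb P(\mathcal G,\ f\le x)\,\mathbb P(f\ge x+u)\le Ce^{-cu/\gamma}$ for all real $x$ and all $u>0$.

*Proof.* By Lusin's theorem, it suffices to replace $\mathcal G\cap\{f\le x\}$ by a compact subset $\mathcal K$ on which $w\mapsto\pi^w$ is continuous in the product topology. Define
$$g(w')=\min\Big\{u,\ \min_{w\in\mathcal K}\sum_e\pi^w_e(w'_e-w_e)_+\Big\}.$$
Lower semicontinuity shows that the inner minimum is attained and that $g$ is measurable. We have $g=0$ on $\mathcal K$ and $g=u$ on $\{f\ge x+u\}$.

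Fix a configuration, and let $\pi$ be the vector of a minimizer. Replacing the delay of $e$ by an independent copy $\tilde w_e$ raises $g$ by at most $\pi_e\tilde w_e$. By exchangeability, the Efron–Stein inequality need only count replacements that raise $g$. For $|s|\gamma\le p/4$, their total contribution at this configuration is at most
$$e^{sg}\sum_e\tilde{\mathbb E}\big[(s\pi_e\tilde w_e)^2e^{|s|\gamma\tilde w_e}\big]\le Cs^2\gamma^2e^{sg}.$$
Hence $\operatorname{Var}(e^{sg/2})\le Cs^2\gamma^2\,\mathbb Ee^{sg}$.

Put $\psi(s)=\mathbb Ee^{s(g-\mathbb Eg)}$. For $|s|\le c/\gamma$ we obtain $\psi(s)\le\psi(s/2)^2/(1-Cs^2\gamma^2)$. Since $g$ is bounded, $\psi(2^{-j}s)^{2^j}\to1$, and iteration gives $\psi(\pm c/\gamma)\le C$. Finally, $\mathbb P(g=0)\,\mathbb P(g=u)\le\psi(-s)\psi(s)e^{-su}$ for $s=c/\gamma$. ∎

### 2.2. Expansion and Divergence

The graph is *expanding*, or nonamenable, if for some $h>0$ every finite set $S$ has at least $h|S|$ boundary edges. Then $|B(v,r)|\ge(1+h/D)^r$. By Cheeger's inequality (Lyons and Peres, 2016, Chapter 6), there is $\beta<1$ such that simple random walk $(X_i)$, from any starting node, satisfies
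$$\mathbb P(X_i=y)\le\sqrt D\,\beta^i.\tag{4}$$
Summing over a ball gives $\eta\in(0,1/10]$ such that, for every $y$,
$$\mathbb P\big(d(y,X_i)\le5\eta i\big)\le Ce^{-ci}.\tag{5}$$

For $\varepsilon>0$, define the following version of the distance of Floyd (1980):
$$\varphi_v(x,z)=\inf_{P}\sum_{u\in P}e^{-\varepsilon d(v,u)}.$$
The infimum is over paths from $x$ to $z$, and the sum is over their nodes. This quantity is symmetric, satisfies the triangle inequality, and obeys $\varphi_{v'}\le e^{\varepsilon d(v,v')}\varphi_v$.

The graph is *divergent* if there are $\varepsilon,\alpha>0$ such that, for every $v$, there are nodes $x,z$, both arbitrarily far from $v$, with $\varphi_v(x,z)\ge\alpha$. A path from $x$ to $z$ that avoids $B(v,r)$ then has at least $\alpha e^{\varepsilon r}$ nodes.

Theorem 6.1 shows that all expanding hyperbolic graphs are divergent. Examples include trees of minimum degree three, regular tilings of the hyperbolic plane, and all bounded-degree graphs quasi-isometric to these. Cayley graphs of non-elementary relatively hyperbolic groups are also expanding and divergent, because their Floyd boundary is nontrivial for some $\varepsilon>0$ (Gerasimov, 2012). Such graphs can contain infinite grids.

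**Lemma 2.2.** If $v$ is $r$-regular and a fastest path from $x$ to $z$ stays at distance at least $\rho\ge r$ from $v$, then $\varphi_v(x,z)\le Ce^{-\varepsilon\rho/2}$.

*Proof.* Let $j\ge\rho$. Between its first and last visits to $B(v,j)$, the path has total delay at most $j^2$. Delays are at least one, so it has at most $j^2+1$ nodes in that ball. Thus $\varphi_v(x,z)\le\sum_{j\ge\rho}(j^2+1)e^{-\varepsilon j}$. ∎

## 3. Diffusion History Reconstruction Problem

**Problem 1.** Given $G$, the transmission probabilities and one snapshot $I=I_t$, estimate the age $a(v)=t-\tau_v$ of every $v\in I$. The set $A$, its size $k$ and the diffusion length $t$ are unknown.

The ages determine the whole history: the snapshot $j$ steps before the observation was $\{v:a(v)\ge j\}$. Some error is unavoidable.

**Proposition 3.1.** Fix a node $o$ and an integer $s\ge1$. Every estimator of $a(o)$, or of the diffusion length, errs by at least $s/2$ with probability at least $1/2$ for some diffusion length and some $A\subseteq B(o,s)$.

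*Proof.* Run the diffusion from $o$ for $t\ge s$ steps. The same snapshot arises from a diffusion of length $t-s$ with initial set $I_s\subseteq B(o,s)$. The correct answers differ by $s$, so every estimate errs by at least $s/2$ under one of the two descriptions. One description therefore has error probability at least $1/2$. If it is the second, condition on a suitable value of $I_s$. ∎

Since $|B(o,s)|\le D^{s+1}$, an error of order $\log k$ cannot be avoided on any network when up to $k$ spreaders are allowed.

## 4. History Reconstruction by Comparing Forecasts (*DHR-lead*)

In this section and the next, $G$ is expanding and divergent. Put $n=|I|$. Fix $C_0\ge1$ such that $N\ge C_0\log 2n$ implies $\sqrt D\beta^N\le n^{-2}$.

**Algorithm 1** *DHR-lead*

1. Let $N$ be the least power of two with $N\ge C_0\log 2n$, and let $L=\Lambda N$.
2. For each $v\in I$, repeat the following independently $NL^2$ times.
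   - Let $Z$ be the endpoint of an $N$-step simple random walk from $v$.
   - Draw fresh delays and record $\min\{T'(v,Z),L\}-\min\{T'(I,Z),L\}$.
3. Return the average $\hat a(v)$ of the values recorded for $v$.

To compare the output with the truth, write $\hat I_s=\{v\in I_t:\hat a(v)\ge t-s\}$.

**Theorem 4.1.** On an expanding, divergent network given by adjacency queries, *DHR-lead* runs in time polynomial in $n$. The following hold for every set $A$ of $k$ spreaders and all integers $t,K\ge0$.

(a) For every node $v$,
$$\mathbb P\big(v\in I_t,\ |\hat a(v)-a(v)|>K\big)\le(2k)^Ce^{-cK}.$$

(b) For every $0\le s\le t$,
$$\mathbb E|I_s\setminus\hat I_{s+K}|+\mathbb E|\hat I_s\setminus I_{s+K}|\le(2k)^Ce^{-cK}\,\mathbb E|I_s|.$$

Part (b) measures errors against the size of the past snapshot, which can be exponentially smaller than the observed one. The algorithm inspects only nodes within distance $C(t+\log2k)$ of $A$. The theorem therefore also applies to any finite network that agrees with $G$ in that neighborhood.

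We prove it in Section 4.4, after three lemmas.

### 4.1. Random Targets Spread over Many Directions

**Lemma 4.2.** For a walk started at $v$, every node $x$, every $N$ and every $u>0$,
$$\mathbb P\big(\varphi_v(x,X_N)\le u\big)\le Cu^c.$$

*Proof.* Take a large constant $M$ with $\sum_{j\ge M}e^{-\varepsilon\eta j}\le\alpha/8$. By divergence and the triangle inequality, some $z$ with $d(v,z)\ge M$ has $\varphi_v(x,z)\ge\alpha/2$. Let $y$ be at distance $M$ from $v$ on a shortest path to $z$. Then $\varphi_v(x,y)\ge\alpha/4$.

Define a stopping time $\zeta$. If $\varphi_v(x,X_M)<\alpha/4$, put $\zeta=M$. Otherwise let $\zeta$ be the first $j\ge M$ with $d(v,X_j)<\eta j$.

With probability at least $D^{-M}$ we have $X_M=y$. Given this, $\zeta=M+i$ is impossible for $i<M/4$. For $i\ge M/4$ it has probability at most $Ce^{-ci}$, by (5). So $\mathbb P(\zeta=\infty)\ge D^{-M}/2$ if $M$ is large. Also $\mathbb P(\zeta=j)\le Ce^{-cj}$ for $j>M$. Hence there is a constant $\kappa>0$ with
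$$\mathbb E[e^{\kappa\zeta};\ \zeta<\infty]\le1.$$

For an integer $r$, let $q(r)$ be the supremum over $v,x,N$ of $\mathbb P(\varphi_v(x,X_N)<e^{-\varepsilon r})$. Fix an integer $r_1\ge M$ with $e^{-\varepsilon r_1}\le\alpha/8$, and let $r>r_1$.

The event defining $q(r)$ requires $N>r$. It also requires $\zeta\le N$, since otherwise
$$\varphi_v(x,X_N)\ge\alpha/4-\sum_{j\ge M}e^{-\varepsilon\eta j}\ge\alpha/8.$$
It then implies $\varphi_{X_\zeta}(x,X_N)<e^{-\varepsilon(r-\zeta)}$. By the strong Markov property, its probability is at most $\mathbb E[q(r-\zeta);\zeta<\infty]$.

The bound $q(r)\le e^{\kappa(r_1-r)}$ is trivial for $r\le r_1$, and now follows for all $r$ by induction. ∎

### 4.2. Averaged Passage Times Concentrate

Fix $v$ and $N$, and abbreviate $\Delta_r=\Delta_r(v)$. Write $\mathbb E_Z$ for the average over the endpoint $Z$ of an independent $N$-step walk from $v$, with the delays held fixed. Define
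$$f_r=\mathbb E_Z\,T(B(v,r),Z),\qquad \mu=\mathbb Ef_0.$$

**Lemma 4.3.** Uniformly in $v$ and $N$, we have $\mathbb Ee^{c|f_0-\mu|}\le C$, and
$$\mathbb P(|f_r-\mu|>Cr)\le Ce^{-cr^2}\qquad(r\ge1).$$

*Proof.* Put $B=B(v,r)$ and suppose that $v$ is $r$-regular. For each target $z\notin B$, choose a path attaining $T(B,z)$ by a fixed rule. Only its first node lies in $B$. Let $\pi_e$ be the probability over $Z$ that the chosen path uses the directed edge $e$. Evaluating these paths under other delays verifies the inequality required in Lemma 2.1 for $f_r$.

Let $e$ have head $u$, with $T(B,u)=i$. If the path to $Z$ uses $e$, every node $y$ on it from $u$ onwards satisfies
$$d(v,y)>r,\qquad i\le T(B,y)\le d(v,y)^2.$$
Apply Lemma 2.2 to this part of the path, and Lemma 4.2 with $x=u$. This gives $\pi_e\le Ce^{-c\max(r,\sqrt i)}$. Each path uses at most one edge for each value of $i$, so
$$\|\pi\|_2^2\le\sum_{i\ge1}Ce^{-c\max(r,\sqrt i)}\le Ce^{-cr}.$$

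Let $m_r$ be a median of $f_r$. Apply Lemma 2.1 with $u=1$, first at $x=m_r-1$ and then at $x=m_r$. Together with (3), this yields
$$\mathbb P(|f_r-m_r|\ge1)\le Ce^{-cr^2}.$$

Since $0\le f_0-f_r\le\Delta_r$, (2) now gives $\mathbb P(|f_0-m_r|>\Lambda r+1)\le Ce^{-r}$. For large $r$ this forces $|m_0-m_r|\le\Lambda r+1$. Thus $f_0-m_0$ has a uniform exponential tail, and $|\mu-m_0|\le C$. Both claims follow, with bounded $r$ absorbed in the constants. ∎

### 4.3. The Average Arrival Time Dates the Infection

Define $F_v=\mathbb E_Z\tau_Z-\mu$. The triangle inequality gives
$$F_v\le\tau_v+f_0-\mu.\tag{6}$$
For a lower bound, let $\sigma_r$ be the first time at which $B(v,r)$ contains an infected node. Then $\tau_v-\Delta_r\le\sigma_r\le\tau_v$.

**Lemma 4.4.** There are an integer constant $C_1$, an integer $1\le r_0\le C\log2k$ and, on an enlarged probability space, a random integer $r^*\ge r_0$ such that
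$$F_v\ge\sigma_{r^*}-C_1r^*.\tag{7}$$
Moreover, for all $r\ge r_0$ and $s\le\infty$, whenever the conditioning is defined,
$$\mathbb P(r^*>r\mid\sigma_{r+1}\le s)\le Ce^{-cr^2}.\tag{8}$$

*Proof.* Fix $r$ and put $B=B(v,r)$. Form $w^*$ from $w$ by independently resampling all delays out of nodes infected strictly before $\sigma_r$. The history up to $\sigma_r$ reveals nothing about the other delays. So $w^*$ has the law of $w$ and is independent of that history. Denote its passage times by $T^*$.

Let $\mathcal G_r$ be the event that $v$ is $r$-regular for both $w$ and $w^*$, and that $f_r(w^*)\ge\mu-Cr$, with $C$ from Lemma 4.3. The event $\{\sigma_{r+1}\le s\}$ is determined by the history up to $\sigma_r$, and it is decreasing in $w$. Independence and Harris's inequality therefore give
$$\mathbb P(\mathcal G_r^c\mid\sigma_{r+1}\le s)\le Ce^{-cr^2}.$$

Assume $\mathcal G_r$. For each $z$, choose a path attaining $\tau_z=T(A,z)$, and let $\rho(z)$ be its distance from $v$.

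If $\rho(z)\le r$, the part of the path after a visit to $B$ uses no resampled delay. Hence $\tau_z\ge\sigma_r+T^*(B,z)$.

Suppose instead that $\rho=\rho(z)>r$, and let $y$ be a node of the path nearest to $v$. By regularity, $\tau_y\ge\tau_v-\rho^2\ge\sigma_r-\rho^2$. Within $\rho^2$ further edges, the path reaches a node $y'$ that either equals $z$ or has $\tau_{y'}\ge\sigma_r$. In both cases $\tau_z\ge\sigma_r-\rho^2+T^*(y',z)$. Also $d(v,y')\le2\rho^2$, so $T^*(v,y')\le4\rho^4$. Therefore
$$\tau_z\ge\sigma_r+T^*(B,z)-5\rho^4.$$

For $j>r$, Lemmas 2.2 and 4.2 and a union bound over $A$ show that $\rho(Z)=j$ has probability at most $Cke^{-cj}$ over $Z$. Averaging gives
$$F_v\ge\sigma_r+f_r(w^*)-\mu-Ck\sum_{j>r}j^4e^{-cj}.$$
The last term is at most $1$ for $r\ge r_0$, with a suitable $r_0\le C\log 2k$. Take $r^*$ to be the least $r\ge r_0$ for which $\mathcal G_r$ holds. ∎

### 4.4. From Future Arrival Times to the Observed Snapshot

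*Proof of Theorem 4.1.* Each recorded value is computed by running Dijkstra's algorithm backwards from $Z$ up to time $L$, drawing delays as needed. This visits at most $D^{L+2}$ nodes, which is polynomial in $n$.

**Step 1: the exact lead.** For fixed $N$, let $\ell_N(v)$ be the mean of $T'(v,Z)-T'(I_t,Z)$ given the snapshot. The Markov property gives $\mathbb E[\tau_z\mid\mathcal F_t]=t+\mathbb E[T'(I_t,z)\mid I_t]$ for $z\notin I_t$. By (4), the targets inside $I_t$ have total probability at most $1/n$. Hence
$$t-\mathbb E[F_v\mid\mathcal F_t]-t/n\ \le\ \ell_N(v)\ \le\ t-\mathbb E[F_v\mid\mathcal F_t]$$
whenever $N$ is the value chosen by the algorithm.

By (2), capping at $L$ lowers the mean by an amount in $[0,1]$. The recorded values lie in $[0,L]$. By Hoeffding's inequality, the sampling error at a node exceeds $1$ with conditional probability at most $2e^{-2N}\le n^{-2}$.

**Step 2: exceptional nodes.** By (2) and exponential growth of balls, there is $c_0>0$ with $\mathbb P(n<e^{c_0t})\le Ce^{-2c_0t}$. Call an infected node *exceptional* if $n<e^{c_0t}$ or its sampling error exceeds $1$. The expected number of exceptional nodes is at most $Ce^{-c_0t}$.

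Since $n\le kD^{t+1}$, every error is at most $t+L\le C(t+\log2k)$. If $K$ exceeds this bound, both left-hand sides in the theorem vanish. Otherwise $Ce^{-c_0t}\le(2k)^Ce^{-cK}$. We may therefore ignore exceptional nodes.

For $e^{c_0t}\le n\le kD^{t+1}$, the power of two $N$ takes at most $C\log2k$ values. A union bound over them is absorbed in $(2k)^C$, so we fix $N$. Every remaining node satisfies
$$t-\mathbb E[F_v\mid\mathcal F_t]-C\ \le\ \hat a(v)\ \le\ t-\mathbb E[F_v\mid\mathcal F_t]+1.\tag{9}$$

**Step 3: ages that are too small.** For $s\le t$, the event $\{\tau_v\le s\}$ belongs to $\mathcal F_t$ and is decreasing, while $f_0$ is increasing. Jensen's inequality, (6), Harris's inequality and Lemma 4.3 give
$$\mathbb E\big[e^{c(\mathbb E[F_v\mid\mathcal F_t]-\tau_v)};\ \tau_v\le s\big]\le\mathbb E\big[e^{c(f_0-\mu)};\ \tau_v\le s\big]\le C\,\mathbb P(\tau_v\le s).$$
By (9), the probability that $v$ is a remaining node of $I_s$ with $\hat a(v)<a(v)-K$ is at most $Ce^{-cK}\mathbb P(v\in I_s)$. Taking $s=t$ proves one side of (a). Summing over $v$ bounds the first term of (b).

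**Step 4: ages that are too large.** By (7), $\tau_v-F_v\le\Delta_{r^*}+C_1r^*$. For $r\ge r_0$, (2) and (8) with $s=\infty$ show that this exceeds $(\Lambda+C_1)r$ with probability at most $Ce^{-r}$. Thus $\mathbb Ee^{c(\tau_v-F_v)}\le(2k)^C$. Jensen's inequality and (9) give the other side of (a).

**Step 5: nodes wrongly placed in a past snapshot.** If a remaining node lies in $\hat I_s$, then (9) implies $\mathbb E[(s+2-F_v)_+\mid\mathcal F_t]\ge1$. The event $\{s+K<\tau_v\le t\}$ belongs to $\mathcal F_t$. So it suffices to bound
$$\sum_v\mathbb E\big[(s+2-F_v)_+;\ \tau_v>s+K\big].\tag{10}$$

Put $C_2=C_1+2$. Suppose that $r^*=r$ and the integrand is positive. By (7),
$$0<s+2-F_v\le s+C_2r-\sigma_r<\Delta_r+C_2r-K.$$
Thus the decreasing event $E_{v,r}=\{\sigma_r\le s+C_2r\}$ occurs, and the integrand is at most
$$U=(\Delta_r+C_2r)\,\mathbf 1\{\Delta_r+C_2r>K\}.$$

The function $U$ is increasing, and $\mathbb EU^2\le C^re^{-cK}$ by (1). Apply Cauchy–Schwarz conditionally on $E_{v,r}$, followed by Harris's inequality and (8). The pair $(v,r)$ contributes at most
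$$b_r\,C^re^{-cK}\,\mathbb P(E_{v,r})$$
to (10), where $b_{r_0}=1$ and $b_r=e^{-c(r-1)^2}$ for $r>r_0$.

The event $E_{v,r}$ places $v$ within distance $(C_2+1)r$ of $I_s$, so $\sum_v\mathbb P(E_{v,r})\le C^r\mathbb E|I_s|$. Finally, $\sum_{r\ge r_0}b_rC^r\le(2k)^C$. This bounds (10) as required. ∎

## 5. Initial Spreader Identification

The initial spreaders carry the oldest infections. For an integer $K\ge1$, define
$$\hat t=\max_{v\in I}\hat a(v),\qquad \hat A=\{v\in I:\hat a(v)\ge\hat t-2K\}.$$

**Theorem 5.1.** On an expanding, divergent network, with probability at least $1-(2k)^Ce^{-cK}$, we have $|\hat t-t|\le K$, the set $\hat A$ contains $A$, and every node of $\hat A$ is within distance $CK$ of $A$.

In particular, a single source lies with probability $1-\xi$ in a computable set of size polynomial in $1/\xi$, however late the snapshot is taken.

*Proof.* Each statement below fails with probability at most $(2k)^Ce^{-cK}$.

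By Theorem 4.1(a), every node of $A$ has $\hat a\ge t-K$. Let $K'=\lfloor c'K\rfloor$ for a small constant $c'$. By part (b) with $s=0$, every node with $\hat a\ge t$ lies within distance $K'$ of $A$. There are at most $kD^{K'+1}$ nodes within that distance. By part (a) and a union bound, none has $\hat a>t+K$. Therefore $|\hat t-t|\le K$ and $A\subseteq\hat A\subseteq\hat I_{3K}$.

If $3K>t$, then $\hat A\subseteq I_{3K}$. Otherwise apply part (b) with $s=3K$ and shift $C'K$, for a large integer $C'$. Since $|I_{3K}|\le kD^{3K+1}$, we obtain $\hat I_{3K}\subseteq I_{(3+C')K}$. ∎

## 6. Characterization for Hyperbolic Networks

The Gromov product is $(x|z)_y=\frac12\big(d(y,x)+d(y,z)-d(x,z)\big)$. The graph is *$\delta$-hyperbolic* if, for all nodes,
$$(x|z)_y\ge\min\{(x|u)_y,(u|z)_y\}-\delta.\tag{11}$$
We take $\delta$ to be a positive integer.

**Theorem 6.1.** Let $G$ be $\delta$-hyperbolic.

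(a) If $G$ is expanding, it is divergent, so Theorems 4.1 and 5.1 apply.

(b) If $G$ is not expanding, there is $k_0=k_0(D,p,\delta)$ with the following property. For every estimator and every integer $K\ge1$, there are $v$, $t$ and $A$ with $|A|\le k_0$ such that
$$\mathbb P\big(v\in I_t,\ |\hat a(v)-a(v)|>K\big)\ge0.4.$$

Set $\varepsilon=(\log2)/(2\delta)$. Both parts use the standard chain inequality (compare Bridson and Haefliger, 1999, III.H.3):
$$\varphi_y(x,z)\ge\tfrac13e^{-\varepsilon(x|z)_y}.\tag{12}$$
To verify it, put $\varrho(x,z)=e^{-\varepsilon(x|z)_y}$. We claim that a chain whose links have total $\varrho$-length $S$ has endpoints with $\varrho\le2S$. Choose a link with total length at most $S/2$ on each side of it. By induction, each of the at most three pieces has endpoints with $\varrho\le S$. Two uses of (11) prove the claim. For adjacent nodes, $\varrho(u,u')\le e^{\varepsilon}e^{-\varepsilon d(y,u')}$. Since $2e^\varepsilon<3$, (12) follows.

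### 6.1. Expansion Is Sufficient

*Proof of Theorem 6.1(a).* Start a walk at $v$, and fix a node $x$ and an integer $r\le d(v,x)$. Let $y$ be at distance $r$ from $v$ on a shortest path to $x$.

If $(X_N|x)_v\ge r$, then (11) gives $(X_N|y)_v\ge r-\delta$, which says that $(v|X_N)_y\le\delta$. By (12), $\sum_ie^{-\varepsilon d(y,X_i)}\ge c$. The expectation of this sum is at most $Ce^{-cr}$: use $d(y,X_i)\ge r/2$ for $i\le r/2$, and (5) for larger $i$. Hence
$$\mathbb P\big((X_N|x)_v\ge r\big)\le Ce^{-cr}.$$
For $r>d(v,x)$ the event is empty.

Choose a constant $r$ that makes this bound at most $1/2$. The endpoints of two independent walks then have Gromov product less than $r$ with probability at least $1/2$. Their distances from $v$ tend to infinity in probability. By (12), $G$ is divergent with $\alpha=e^{-\varepsilon r}/3$. ∎

### 6.2. Expansion Is Necessary

A *ray* is an infinite path all of whose finite segments are shortest paths. Let $S(v,r)$ be the set of nodes at distance $r$ from $v$ that lie on a ray from $v$. Put $b=2D^{4\delta+1}$.

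**Lemma 6.2.** If $G$ is $\delta$-hyperbolic and not expanding, then for every $r$ some node $v$ has $|S(v,r)|\le b$.

*Proof.* Suppose that $|S(v,r)|>b$ for every $v$. Put $R=r+\delta$ and $M=7R$. Fix a base node $o$, and write $|x|=d(o,x)$ and $(x|y)=(x|y)_o$.

Each $S(v,r)$ contains three nodes at pairwise distances greater than $4\delta$. Follow their rays to distance $M$ from $v$. By two uses of (11), the resulting nodes have pairwise products at $v$ less than $r$. At most one of them can satisfy $(o|z)_v\ge R$. Choose two that do not, and call them the *children* $z,z'$ of $v$. The definition of the product gives
$$|z|\ge|v|+5R,\qquad (v|z)\ge|v|-R,\qquad (z|z')<|v|+R.$$

Induction on the number of generations and (11) show that every descendant $y$ of $v$ satisfies $(v|y)\ge|v|-R-\delta$. A common descendant of $z$ and $z'$ would therefore force $(z|z')\ge|v|+4R-2\delta$, which is impossible. So $v$ has $2^j$ distinct descendants in generation $j$, all within distance $jM$.

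Conversely, let $y$ be such a descendant. On a fixed shortest path from $o$ to $y$, take $y'$ with $|y'|=|v|$. By (11), $d(v,y')\le2R+4\delta$. Hence $y$ has at most $(jM+1)D^{2R+4\delta+1}$ ancestors $j$ generations back.

For large fixed $j$, double counting shows that the $jM$-neighborhood of every finite set $S$ has at least $2|S|$ nodes. So $S$ has at least $D^{-jM}|S|$ boundary edges, and $G$ is expanding. ∎

*Proof of Theorem 6.1(b).* Take $r=4K+1$ and a node $v$ from Lemma 6.2. Fix shortest paths $P_1,\dots,P_m$ from $v$ to the $m\le b$ nodes of $S(v,r)$. By König's lemma, all but finitely many nodes $z$ can be reached from $v$ by a shortest path that begins with some $P_i$.

Start the diffusion at $v$. For $s\le4K$, let $y_i(s)$ be the first node of $P_i$ outside $I_s$. A given node plays this role for at most $w_e$ values of $s$, where $e$ is the preceding edge of $P_i$.

Average over $2K<s\le4K$, and use Cauchy–Schwarz and (3). For some $s$ in this range, the probability that some $y_i(s)$ is not $M$-regular is at most $Cbe^{-cM^2}$. Fix $M=M(D,p,\delta)$ so that this is at most $0.1$, and so that the bound in Lemma 2.2 is below $1/3$ for $\rho=M$. Define
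$$A'=I_s\cap\bigcup_iB\big(y_i(s),M+M^2\big).$$
This set is nonempty and determined by $\mathcal F_s$. Its size is at most $k_0=bD^{M^2+M+1}$.

Suppose that all $y_i(s)$ are $M$-regular. Let $z$ be reached by a shortest path beginning with $P_i$, and put $y=y_i(s)$. Then $(v|z)_y=0$. By (12) and Lemma 2.2, a fastest path from $v$ to $z$ visits some $x\in B(y,M)$.

At time $s$, the node $y$ is susceptible and its predecessor on $P_i$ is infected. Regularity therefore gives $|\tau_x-s|\le M^2$. The last node of the fastest path that lies in $I_s$ is within $M^2$ edges of $x$, so it belongs to $A'$.

Now start a second diffusion from $A'$ at time $s$. Use the residual delays on edges leaving $I_s$, fresh delays inside $I_s$, and the original delays elsewhere. Given $\mathcal F_s$, this is an ordinary SI diffusion. It infects no node earlier than the first diffusion does. On the event above, it infects all but finitely many nodes at exactly the same times.

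For large $t$, the two snapshots at time $t$ therefore coincide with probability at least $0.8$. The age of $v$ is $t$ in the first diffusion and at most $t-s<t-2K$ in the second. So the estimator errs by more than $K$ with probability at least $0.4$ in one of them. If it is the second, condition on a suitable value of $A'$. ∎

## 7. Estimating the Diffusion Length on Transitive Networks

To estimate only the diffusion length, symmetry can replace both expansion and divergence. A graph is *vertex-transitive* if its automorphisms map any node to any other. It has *exponential growth* if $|B(o,r)|\ge e^{cr}$ for some $c>0$ and all $r$. In this section, constants may depend on $G$ and $p$.

**Theorem 7.1.** Let $G$ be vertex-transitive, with all transmission probabilities equal to $p$. The following are equivalent.

(a) $G$ has exponential growth.

(b) Some function $\hat t$ of the snapshot satisfies $\mathbb P(|\hat t(I_t)-t|>K)\le(2k)^Ce^{-cK}$ for all $t,K\ge0$, all $k\ge1$ and all sets of $k$ spreaders.

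*Proof.* If (b) holds, Proposition 3.1 gives $\frac12\le(2|B(o,s)|)^Ce^{-cs/3}$ for all $s\ge1$. This implies (a). Now assume (a).

**Step 1: the growth rate.** Start from a single node $o$, and put $M(t)=\mathbb E|I_t|$. The Markov property and transitivity give $M(s+t)\le M(s)M(t)$. So $\lambda=\lim t^{-1}\log M(t)$ exists, and $M(t)\ge e^{\lambda t}$. By (2) and exponential growth, $\lambda>0$.

For $\lambda<\theta\le2\lambda$ and a finite nonempty set $S$, define
$$Y_\theta(S)=\sum_ze^{-\theta T(S,z)},\qquad \chi(\theta)=\mathbb EY_\theta(\{o\})=(1-e^{-\theta})\sum_{t\ge0}e^{-\theta t}M(t).$$
Then $\chi(\theta)$ is finite and tends to infinity as $\theta\downarrow\lambda$. Write $Y=Y_\theta(\{o\})$ and $\chi=\chi(\theta)$. All bounds below are uniform in $\theta$.

**Step 2: a second moment.** Give each node other than $o$ a parent that infected it, breaking ties by a fixed rule. Let $Q_y$ be the contribution to $Y$ from $y$ and its descendants. Let $Y^{(m)}$ and $Q_y^{(m)}$ be the same sums restricted to $\tau_z\le m$. These truncated sums are bounded.

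The paths from $y$ to its descendants use only delays that are unrevealed at time $\tau_y$. By the strong Markov property and transitivity,
$$\mathbb E(Q_y^{(m)})^2\le\mathbb Ee^{-2\lambda\tau_y}\cdot\mathbb E(Y^{(m)})^2.\tag{13}$$
Since $\chi(2\lambda)<\infty$, we can fix $R$ with $\sum_{y:\,d(o,y)\ge R}\mathbb Ee^{-2\lambda\tau_y}\le\frac12$.

Condition on the delays out of nodes of $B(o,R)$. The variable $Y_\theta(B(o,R+1))$ dominates $Y^{(m)}$ and does not depend on these delays. So the conditional mean of $Y^{(m)}$ is at most $D^{R+2}\chi$.

Resampling one other delay can decrease $Y^{(m)}$ only if that delay is on the parent edge of some $y$ with $d(o,y)\ge R$. The decrease is then at most $Q_y^{(m)}$. The conditional Efron–Stein inequality and (13) give
$$\mathbb E(Y^{(m)})^2\le D^{2R+4}\chi^2+\tfrac12\,\mathbb E(Y^{(m)})^2.$$
Letting $m\to\infty$, and using (13) again, we obtain
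$$\mathbb EY^2\le C\chi^2,\qquad\sum_y\mathbb EQ_y^2\le C\chi^2.\tag{14}$$

**Step 3: a negative moment.** Let $f=-\log(Y/\chi)$. Put $\pi_e=\theta Q_y/Y$ if $e$ is the parent edge of $y$, and $\pi_e=0$ otherwise. Evaluate the paths of the infection tree under other delays $w'$, and apply Jensen's inequality with weights $e^{-\theta\tau_z}/Y$. This gives
$$f(w')\le f(w)+\sum_e\pi_e(w'_e-w_e)_+.$$

By (14) and the Paley–Zygmund inequality, $Y\ge\chi/2$ has probability bounded below. By (14) and Markov's inequality, so does $\{Y\ge\chi/2,\ \|\pi\|_2\le C\}$ when $C$ is large. Lemma 2.1 gives $\mathbb P(f\ge\log2+u)\le Ce^{-cu}$. Hence
$$\mathbb E(Y/\chi)^{-c}\le C.\tag{15}$$

**Step 4: the estimator.** For each finite nonempty $S$, the ratio $\mathbb EY_\theta(S)/\chi(\theta)$ lies in $[1,|S|]$. By a diagonal argument, these ratios all converge along one sequence $\theta_j\downarrow\lambda$. Call the limit $H(S)$, and set
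$$\hat t(S)=\lambda^{-1}\log H(S).$$

Now start the diffusion from $A$. The finitely many terms with $z\in I_t$ are negligible compared with $\chi(\theta_j)$. The Markov property therefore gives
$$\frac{\mathbb E[Y_{\theta_j}(A)\mid\mathcal F_t]}{\chi(\theta_j)}\longrightarrow W_t:=e^{-\lambda t}H(I_t).$$

Fatou's lemma gives $\mathbb EW_t\le k$. Since $Y_\theta(A)\ge Y_\theta(\{o\})$ for $o\in A$, Jensen's inequality, (15) and Fatou's lemma give $\mathbb EW_t^{-c}\le C$. As $\hat t(I_t)-t=\lambda^{-1}\log W_t$, Markov's inequality proves (b). ∎

## 8. Conclusions

On expanding, divergent networks of bounded degree, the history of an SI diffusion stays readable indefinitely. One snapshot dates the individual infections, approximately recovers the earlier snapshots and locates the spreaders. The error bound depends on the number of spreaders and not on the time elapsed. Among hyperbolic networks, expansion is exactly the condition for bounded error with boundedly many spreaders.

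The results have limits. They require known transmission probabilities and do not cover recovery or reinfection. They apply to finite networks only while the outbreak sees a neighborhood with the required geometry. The running time of *DHR-lead* is polynomial, but its exponent may be large. The estimator of Section 7 gives only the diffusion length, and we do not show that it can be computed efficiently. We leave open which non-hyperbolic networks retain their complete history.
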